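# A Short Proof of Universality for Graph Neural Networks with Random Node Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing neural networks (MPNNs) learn functions on graphs, but they give equal outputs on graphs that the Weisfeiler-Leman test cannot tell apart. Abboud, Ceylan, Grohe, and Lukasiewicz showed that *random node initialization (RNI)* removes this obstacle: with RNI, MPNNs approximate every invariant function on graphs of bounded order. The known proofs go through counting logic or through approximation theorems for neural networks. We give a proof that needs neither. The network writes the whole graph into the digits of one integer, so that each nonlinear step is a finite table on the real line, and one telescoping sum realizes every such table. The proof also gives more: one round of scalar messages computes the target function *exactly* with high probability.

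## 1 Introduction

Graph neural networks (GNNs) are models for graph-structured data whose predictions do not depend on how the nodes are listed. The most common ones are message passing neural networks (MPNNs) [Gilmer et al., 2017]. Their power to distinguish graphs is bounded by the one-dimensional Weisfeiler-Leman test (1-WL) [Morris et al., 2019; Xu et al., 2019]. For example, they cannot separate a hexagon from two triangles.

One remedy is *random node initialization* (RNI), which gives each node a random initial feature [Sato et al., 2021]. Abboud et al. [2021] proved that RNI makes MPNNs *universal* on graphs of bounded order. Their proof describes randomly colored graphs in a counting logic, and then invokes a theorem of Barceló et al. [2020] to turn sentences into networks. Other proofs replace logic by approximation theory [Puny et al., 2020; Gonon et al., 2026].

In this paper, we prove the theorem directly. As in earlier work, the random features serve as node names. The simplification comes from keeping every state one-dimensional. Naming the nodes, encoding the graph, and evaluating the target function then become three instances of one elementary problem: prescribing constant values on finitely many disjoint intervals. Our contributions are the following:

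- We give a self-contained proof of the universality theorem. It consists of a telescoping sum, the uniqueness of digit expansions, and a union bound.
- We obtain the theorem with error zero, for an explicit network with one random number per node, one round of scalar messages, and one scalar readout.
- We derive the variants for equivariant functions, partial RNI, other random distributions, and weighted graphs.

Appendix A.1 contains the entire proof. The variants are in Appendix A.2.

## 2 Graph Neural Networks

Graphs are finite, undirected, and without loops. We write $V(G)$ for the node set of $G$, $N(v)$ for the set of neighbors of $v$, and $\mathcal G_n$ for the class of graphs with at most $n$ nodes. A function $f:\mathcal G_n\to\mathbb R$ is *invariant* if it takes equal values on isomorphic graphs.

### 2.1 Message Passing Neural Networks

An MPNN keeps a real vector $x_v$ at each node $v$. Following Abboud et al. [2021], we allow *global readouts*. Thus a layer performs an update

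$$x_v\ \leftarrow\ F\Big(x_v,\ \sum_{w\in N(v)}x_w,\ \sum_{w\in V(G)}x_w\Big),$$

where $F$ is a feedforward network shared by all nodes. A last feedforward network maps the sum of the final states to the output.

### 2.2 Scalar Networks

We use the same activation function as the original proof, the linearized sigmoid $\sigma(t)=\min\{1,\max\{0,t\}\}$. A *scalar network* is a feedforward network with one input, one hidden layer, and one output, that is, a finite sum

$$g(t)=\sum_j d_j\,\sigma(p_jt+q_j)\qquad(d_j,p_j,q_j\in\mathbb R).$$

Constant terms are included, because $\sigma(1)=1$.

## 3 MPNNs with Random Node Initialization

We now state the theorem, and explain why its proof can be short.

### 3.1 Universality and Invariance

Under RNI, the initial state of a node $v$ is a random number $r_v$. As in the original proof, these numbers are independent and uniform on $[0,1]$. The output on a graph $G$ is then a random variable $\mathcal X(G)$, whose distribution depends only on the isomorphism type of $G$. The MPNN *$(\epsilon,\delta)$-approximates* $f$ if

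$$\Pr\big(|\mathcal X(G)-f(G)|\le\epsilon\big)\ge1-\delta\qquad\text{for every }G\in\mathcal G_n.$$

**Theorem 1 (Universal approximation).** *For every $n\ge1$, every invariant $f:\mathcal G_n\to\mathbb R$, and every $\delta>0$, there are scalar networks $\alpha,\beta,\gamma$ such that*

$$\mathcal X(G)=\gamma\Bigg(\sum_{v\in V(G)}\beta\Big(2\alpha(r_v)+\sum_{w\in N(v)}\alpha(r_w)\Big)\Bigg)\tag{1}$$

*satisfies $\Pr\big(\mathcal X(G)=f(G)\big)\ge1-\delta$ for every $G\in\mathcal G_n$. In particular, for all $\epsilon,\delta>0$, some MPNN with RNI $(\epsilon,\delta)$-approximates $f$.*

The last sentence is Theorem 1 of Abboud et al. [2021]. It follows from the first because (1) is an MPNN with RNI. Its first layer applies $\alpha$ at each node, its second layer passes messages and applies $\beta$, and $\gamma$ is its output network.

### 3.2 Result Overview

The network $\alpha$ rounds $r_v$ to a name $i$, stored as $3^i$. If the names are distinct, one round of messages gives each node a number whose ternary digits show its own name (digit 2) and the names of its neighbors (digit 1). The network $\beta$ raises 2 to this power. The global sum therefore lists all neighborhoods in its binary digits, and so determines the graph. Finally, $\gamma$ looks up the value of $f$.

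Rounding is discontinuous, so we leave small gaps between the intervals that define the names. With high probability no $r_v$ falls into a gap, and then all three networks are evaluated only where we have prescribed their values.

This removes most of the original argument. Injectivity of the digit code replaces the logic $\mathsf C^2$, the sentences identifying colored graphs, their disjunctions, and the simulation theorem of Barceló et al. A table holds real numbers as easily as bits, so there is no separate Boolean case and no reduction to it. Rounding needs no lemma of its own, since it is just another table. Nothing analytic is introduced in return: we use no density theorem or concentration inequality, and there are no errors to propagate between layers.

## 4 Related Work

The theorem, and the plan of turning random numbers into distinct discrete names, are due to Abboud et al. [2021]; see also the account by Grohe [2021]. Puny et al. [2020] prove universality in probability for continuous functions. They use high-dimensional, nearly orthogonal random features to move the adjacency matrix into the node states, and then invoke the universality of networks on sets. Gonon et al. [2026] treat measurable functions on graphs with real features, and obtain rates for smooth functions. They get names by binning and a union bound, as we do, and build on the classical approximation theorems for feedforward networks. Both papers address richer inputs than Theorem 1. Our proof shows that Theorem 1 itself needs none of their analytic tools.

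The power of distinct node names is well known [Loukas, 2020; Dasoulas et al., 2020]. The closest construction is that of Herzig et al. [2018], whose architecture Gonon et al. adopt. Given a perfect hash of the nodes and unrestricted update functions, it assembles the adjacency matrix from one-hot vectors by two nested sums. We use the same two sums on single integers, which is what lets one lemma supply all the update functions as exact neural networks.

Coding a finite set by a sum of powers goes back at least to Ackermann [1937]. Zaheer et al. [2017] and Xu et al. [2019] use such codes to make sum aggregation injective, and the middle layer of (1) is a GIN layer in the sense of the latter. Bravo et al. [2024] show that scalar states suffice to simulate 1-WL. Brüel-Gabrielsson [2020] obtains universality by composing a network with a code that separates non-isomorphic graphs. Our Lemma 2 is ordinary piecewise linear interpolation. We claim none of these devices as new. Our contribution is to combine them into a complete proof of Theorem 1 that uses nothing else.

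## 5 Summary and Outlook

We proved that MPNNs with RNI are universal by composing three one-dimensional tables with two sums. The theorem concerns expressiveness at a fixed bound on the order, and places no limit on network size or precision (see Remark 2). For networks of bounded complexity we refer to Grohe [2023], and for the limits of one network across all graph sizes to Nerem et al. [2026]. It would be interesting to know how small the networks in (1) can be for natural target functions.

## References

- R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021. arXiv:2010.01179.
- W. Ackermann. Die Widerspruchsfreiheit der allgemeinen Mengenlehre. *Mathematische Annalen*, 114, 1937.
- P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, and J. P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.
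- C. Bravo, A. Kozachinskiy, and C. Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.
- R. Brüel-Gabrielsson. Universal function approximation on graphs. arXiv:2003.06706, 2020.
- G. Dasoulas, L. Dos Santos, K. Scaman, and A. Virmaux. Coloring graph neural networks for node disambiguation. *IJCAI*, 2020.
- J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, and G. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.
- L. Gonon, T. Meyer-Brandis, and N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
- M. Grohe. The logic of graph neural networks. arXiv:2104.14624, 2021.
- M. Grohe. The descriptive complexity of graph neural networks. arXiv:2303.04613, 2023.
- R. Herzig, M. Raboh, G. Chechik, J. Berant, and A. Globerson. Mapping images to scene graphs with permutation-invariant structured prediction. arXiv:1802.05451, 2018.
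- M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867, 1993.
- A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- C. Morris, M. Ritzert, M. Fey, W. Hamilton, J. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- O. Puny, H. Ben-Hamu, and Y. Lipman. Global attention improves graph networks generalization. arXiv:2006.07846, 2020.
- R. Sato, M. Yamada, and H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.
- K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
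- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. *NIPS*, 2017.

## A Appendix

### A.1 Proof of Theorem 1

**Lemma 2.** *Given pairwise disjoint intervals $[a_1,b_1],\dots,[a_k,b_k]$, possibly single points, and real numbers $c_1,\dots,c_k$, there is a scalar network that equals $c_i$ on $[a_i,b_i]$ for every $i$.*

*Proof.* Number the intervals from left to right, and put

$$g(t)=c_1+\sum_{j=1}^{k-1}(c_{j+1}-c_j)\,\sigma\Big(\frac{t-b_j}{a_{j+1}-b_j}\Big).$$

For $t\in[a_i,b_i]$, the $j$-th activation is $1$ if $j<i$, and $0$ if $j\ge i$. Hence $g(t)$ telescopes to $c_i$. ∎

*Proof of Theorem 1.* Let $m=\lceil n^2/\delta\rceil$, and let $\mathcal H$ be the finite set of graphs $H\in\mathcal G_n$ with $V(H)\subseteq\{1,\dots,m\}$. For $H\in\mathcal H$ and $i\in V(H)$, define

$$\operatorname{row}_H(i)=2\cdot3^i+\sum_{j\in N(i)}3^j,\qquad \operatorname{code}(H)=\sum_{i\in V(H)}2^{\operatorname{row}_H(i)}.$$

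In base 3, the number $\operatorname{row}_H(i)$ has digit 2 in position $i$, digit 1 in the positions $N(i)$, and digit 0 elsewhere. So it is less than $3^{m+1}$, and it determines both $i$ and $N(i)$. In particular, the rows of $H$ are distinct, so they are exactly the positions of the ones in the binary expansion of $\operatorname{code}(H)$. Thus $\operatorname{code}$ is injective on $\mathcal H$.

Fix pairwise disjoint closed intervals $I_1,\dots,I_m\subseteq[0,1]$, each of length $1/(m+1)$. Lemma 2 gives scalar networks with

$$\begin{aligned}
\alpha(t)&=3^i&&\text{for }t\in I_i,\ 1\le i\le m,\\
\beta(t)&=2^t&&\text{for }t=0,1,\dots,3^{m+1},\\
\gamma(\operatorname{code}(H))&=f(H)&&\text{for }H\in\mathcal H.
\end{aligned}$$

Now let $G\in\mathcal G_n$, and say that a node $v$ has *name* $i$ if $r_v\in I_i$. A given node has no name with probability $1/(m+1)$, and two given nodes share a name with probability at most $1/(m+1)$. Hence all nodes have names, and these are distinct, except with probability at most

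$$\frac{n+\binom n2}{m+1}\le\frac{n^2}{m+1}<\delta.$$

When they do, replacing each node by its name turns $G$ into an isomorphic graph $H\in\mathcal H$. In (1), the argument of $\beta$ at the node named $i$ is then $\operatorname{row}_H(i)$, so the argument of $\gamma$ is $\operatorname{code}(H)$. Therefore $\mathcal X(G)=f(H)=f(G)$. ∎

**Remark 1 (Layers without hidden units).** The networks of Barceló et al. [2020], on which the original proof relies, have layers of the restricted form

$$x_v\leftarrow\sigma\Big(Ax_v+B\sum_{w\in N(v)}x_w+C\sum_{w\in V(G)}x_w+b\Big).$$

Our network can be written with three such layers: take as states the hidden activations of $\alpha$, then of $\beta$, then of $\gamma$. This works because a scalar network is a linear function of its hidden activations, and linear maps commute with sums. After the third layer, all nodes hold the same vector, and $\mathcal X(G)$ is a linear function of it.

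**Remark 2 (Size).** The networks $\alpha$ and $\beta$ do not depend on $f$. The price of scalar states is that $\beta$ has about $3^{m+1}$ hidden units, and that codes have up to $3^{m+1}$ bits. The original construction is also of at least exponential size for general $f$, but it shrinks when $f$ has a short logical description. Network (1) does not. The one-hot variant at the end of Appendix A.2 has polynomial size up to the network that evaluates $f$.

### A.2 Extensions

Theorem 1 does not depend on this subsection. We keep the notation of its proof, and all identities below hold on the event that the nodes have distinct names.

**Equivariant functions.** Let $f(G,v)\in\mathbb R$ satisfy $f(G,v)=f(G',\pi(v))$ for every isomorphism $\pi:G\to G'$. Let the node named $i$ retain $\alpha(r_v)=3^i$ in a second coordinate. After a global readout, it can form the number $3^{m+1}\operatorname{code}(H)+3^i$, which determines the pair $(H,i)$. By Lemma 2, a scalar network maps this number to $f(H,i)$. So with probability at least $1-\delta$, the outputs at all nodes are exactly correct.

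**Partial RNI.** Suppose that each node also has a deterministic label $\lambda_v\in\{0,\dots,L-1\}$, on which $f$ may depend. Apply $\alpha$ to $r_v+2\lambda_v$, and give the name $i+m\lambda$ to the interval $I_i+2\lambda$. These $mL$ intervals are disjoint, and each name determines its label. The proof now applies with names in $\{1,\dots,mL\}$ and the same probability bound.

**Other distributions and activations.** The proof only needs $m$ disjoint compact intervals of probability $1/(m+1)$ each. These exist whenever $r_v$ has a continuous distribution function $\Phi$, for example when it is Gaussian. Indeed, choose the $I_i$ inside $(0,1)$, and replace each endpoint by one of its preimages under $\Phi$. Any further random coordinates can be given weight zero. The theorem also holds for ReLU networks, since $\sigma(t)=\operatorname{ReLU}(t)-\operatorname{ReLU}(t-1)$.

**One-hot names and weighted graphs.** Let edges carry weights $\omega_{vw}\in[0,1]$, where weight zero means no edge, and let each message be multiplied by the weight of its edge. Here we replace digits by the one-hot vectors of Herzig et al. [2018]. Lemma 2 gives scalar networks $\alpha_1,\dots,\alpha_m$ such that $\alpha_i$ is 1 on $I_i$ and 0 on the other intervals. One round of messages and one readout, with $O(m^2)$ neurons in total, compute

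$$M_{ij}=\sum_{v\in V(G)}\sigma\Big(\alpha_i(r_v)-1+\Big[\alpha_j(r_v)+\sum_{w\in N(v)}\omega_{vw}\,\alpha_j(r_w)\Big]\Big).$$

The square bracket lies in $[0,1]$. Hence the summand equals the bracket if $v$ has name $i$, and is zero otherwise. So the diagonal of $M$ marks the names in use, and the other entries are the edge weights of the renamed graph. It remains to evaluate $f$ on $M$ by a feedforward network.

Suppose that $f$ is invariant and, for each number of nodes, continuous in the weights. The possible matrices $M$ form a finite disjoint union of compact cubes, one for each possible diagonal, and $f$ is a continuous function of $M$ on this union. For any continuous nonpolynomial activation and any compact $K\subseteq\mathbb R^d$, networks with one hidden layer are uniformly dense in $C(K)$ [Leshno et al., 1993]. Applying such a network to $M$ gives an $(\epsilon,\delta)$-approximation of $f$. This extension is the only place where we use an external theorem.
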